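\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs,mathtools}

\newcommand\lt{\mathcal{L}_2}
\newcommand\lte{\mathcal{L}_{2e}}
\newcommand\sysp{\boldsymbol{P}}
\newcommand\sysc{\boldsymbol{C}}
\newcommand\sysh{\boldsymbol{H}}
\newcommand\sysf{\boldsymbol{F}}
\newcommand\proj{\boldsymbol{\Pi}}
\newcommand\fb{\,\#\,}
\newcommand\srg{\mathrm{SRG}}
\newcommand\sg{\mathrm{SG}}
\newcommand\gra{\mathscr{G}}
\newcommand\inc{\mathscr{D}}
\newcommand\RI{\mathrm{I}}
\newcommand\abs[1]{\lvert#1\rvert}
\newcommand\norm[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Scaled Relative Graph Separation for Unbounded Nonlinear Systems:\\ A Correction and a Short Proof}
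\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the scaled relative graph (SRG) separation theorem of Chen, Khong and Sepulchre. It concerns a one-channel feedback loop with a possibly unbounded nonlinear plant, joined to a stable loop by a well-posed homotopy that is continuous in the incremental directed gap. Its technical assumption forces the controller to be linear and stable. The theorem is false as printed, because two unbounded SRGs can lie a positive distance apart while the loop contains an unstable pole-zero cancellation. We prove that, under the printed hypotheses, all loops along the homotopy are stable if and only if a uniform no-cancellation inequality holds. In particular, the theorem is true when the SRGs are separated on the Riemann sphere, and its inverse form is true as its authors state it. The proof is self-contained and consists of two elementary estimates and the intermediate value theorem.
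\end{abstract}

\section{Introduction}
The scaled relative graph (SRG) \cite{Ryu,CFS} records the incremental gain and phase of a nonlinear system as a subset of the complex plane. It plays the part of a Nyquist plot: a feedback loop is certified to be stable by keeping the SRG of one component away from the inverse SRG of the other along a homotopy.

Such certificates have been developed for two kinds of homotopy. For stable components, one scales the loop gain from zero to one, as in \cite{MR}. This was done in \cite{CFS,CKFS} under a chord property of the SRGs, and in \cite{CKS25} without it. For unbounded components, one uses a path that is continuous in a gap \cite{GS}, as in the theory of integral quadratic constraints \cite{RM,Khong}; see also \cite{Freeman}. Chen, Khong and Sepulchre \cite[Theorem~2]{CKS26} recently brought the second kind into SRG analysis. Their argument, the only one we know of for this setting, has three parts: a case analysis of gains and phases imported from \cite{CKS25}, a one-channel robust stability theorem, and an induction along the path.

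The aim of this paper is a simpler proof of that result. Its printed statement cannot be proved, since an integrator and a first-order controller form a counterexample. We therefore keep all of its hypotheses and identify the exact additional condition under which every loop on the path is stable. The condition is automatic when either of the two separated sets is bounded, and no condition needs to be added to the inverse form of the theorem stated in \cite{CKS26}. In the proof, one orthogonal projection replaces the case analysis. The robustness theorem and the induction are replaced by the continuity of a scalar margin, which is defined for stable and unstable loops alike. No result of the cited papers is used in the proof.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:srg} recalls the SRG and the statement in \cite{CKS26}, and gives the counterexample. Section~\ref{sec:main} contains the corrected theorem and two variants for stable nonlinear controllers, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

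\section{Notation and Preliminaries}\label{sec:prelim}
\emph{Notation:} The Riemann sphere is $\bar{\mathbb{C}}\coloneqq\mathbb{C}\cup\{\infty\}$, and $j$ is the imaginary unit. The setting is that of \cite{CKS26}.

\subsection{Signals and Systems}
Let $\lt$ be the Hilbert space of square-integrable signals $[0,\infty)\to\mathbb{R}^n$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\norm{\cdot}_2$. The truncation $x_T$ equals $x$ on $[0,T]$ and vanishes afterwards. The space $\lte$ consists of the signals whose truncations all lie in $\lt$, and $\norm{x}_T\coloneqq\norm{x_T}_2$. For nonzero $u,y\in\lt$, the gain and phase from $u$ to $y$ are
\[
\gamma(u,y)\coloneqq\frac{\norm{y}_2}{\norm{u}_2},\qquad
\theta(u,y)\coloneqq\arccos\frac{\langle u,y\rangle}{\norm{u}_2\norm{y}_2}.
\]

A \emph{system} is a nonzero operator $\sysh\colon\lte\to\lte$ with $\sysh0=0$ that is causal, i.e. $(\sysh x)_T=(\sysh x_T)_T$. Suppose that $\sysh$ maps $\lt$ into $\lt$. It is \emph{bounded} if $\norm{\sysh}\coloneqq\sup_{0\neq x\in\lt}\norm{\sysh x}_2/\norm{x}_2$ is finite, and \emph{stable} if its Lipschitz constant $\norm{\sysh}_\RI$ on $\lt$ is finite. By causality, a stable system satisfies
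\begin{equation}\label{eq:trunc}
\begin{aligned}
\norm{\sysh x-\sysh x'}_T&\leq\norm{\sysh x_T-\sysh x'_T}_2\\
&\leq\norm{\sysh}_\RI\norm{x-x'}_T
\end{aligned}
\end{equation}
for all $x,x'\in\lte$ and $T>0$.

The extended graph of $\sysp$ is $\gra_e(\sysp)\coloneqq\{(u,\sysp u)\mid u\in\lte\}$, and its graph is $\gra(\sysp)\coloneqq\gra_e(\sysp)\cap(\lt\times\lt)$. We write
\begin{align*}
\inc(\sysp)&\coloneqq\{w-w'\mid w,w'\in\gra(\sysp)\},\\
\inc_e(\sysp)&\coloneqq\{w-w'\mid w,w'\in\gra_e(\sysp)\}
\end{align*}
for the corresponding sets of increments.

\subsection{The Incremental Directed Gap}
\begin{definition}[Incremental directed gap \cite{CKS26}]
For systems $\sysp_0$ and $\sysp_1$, let
\[
\delta_\RI(\sysp_0,\sysp_1)\coloneqq\limsup_{T\to\infty}
\sup_{\substack{w\in\inc_e(\sysp_1)\\ w_T\neq0}}\,
\inf_{\substack{v\in\inc_e(\sysp_0)\\ v_T\neq0}}
\frac{\norm{w-v}_T}{\norm{v}_T}.
\]
\end{definition}
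\vspace{1mm}

Writing $\gra_e$ for $\inc_e$ gives the directed gap $\delta$ of \cite{GS}. A family $\sysp_\tau$, $\tau\in[0,1]$, is \emph{continuous in $\delta_\RI$} if $\delta_\RI(\sysp_\tau,\sysp_\nu)\to0$ as $\abs{\tau-\nu}\to0$, and likewise for $\delta$. We use this limit only with $\tau$ fixed and with $\nu$ fixed, so uniformity is not needed.

\subsection{Feedback Stability}
The feedback system $\sysp\fb\sysc$ is given by
\[
u_1=d_1+\sysc u_2,\qquad u_2=d_2+\sysp u_1.
\]
\begin{definition}
The system $\sysp\fb\sysc$ is \emph{well-posed} if these equations have a unique solution in $\lte$ for all $d_1,d_2\in\lte$, depending causally on them. It is then called \emph{bounded} or \emph{stable} if the map $(d_1,d_2)\mapsto(u_1,u_2)$ is so. The same terms \emph{with $d_2=0$} refer to the map $d_1\mapsto(u_1,u_2)$.
\end{definition}

\section{The Scaled Relative Graph of Unbounded Nonlinear Systems}\label{sec:srg}
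\subsection{SRG Definition}
The SRG of a possibly unbounded system $\sysp$ is
\begin{multline*}
\srg(\sysp)\coloneqq\{\gamma(u,y)e^{\pm j\theta(u,y)}\mid\\
(u,y)\in\inc(\sysp),\ u\neq0,\ y\neq0\},
\end{multline*}
and its inverse SRG is $\srg^\dagger(\sysp)\coloneqq\{1/z\mid z\in\srg(\sysp)\}$. Neither set contains $0$ or $\infty$. The scaled graphs $\sg(\sysp)$ and $\sg^\dagger(\sysp)$ are obtained by writing $\gra$ for $\inc$.

\subsection{Existing SRG Separation Theorem and Motivation}
The result of \cite{CKS26} makes one assumption on the controller and one on the homotopy.

\begin{assumption}\label{ass:C}
There is $L>0$ such that
\begin{multline*}
\norm{(\sysc x_1-\sysc x_2)-(\sysc x_3-\sysc x_4)}_T\\
\leq L\norm{(x_1-x_2)-(x_3-x_4)}_T
\end{multline*}
for all $x_1,\dots,x_4\in\lte$ and $T>0$.
\end{assumption}

The choice $x_3=x_1-x_2$, $x_4=0$ shows that $\sysc$ is additive, and the choice $x_2=x_3=x_4=0$ gives $\norm{\sysc x}_T\leq L\norm{x}_T$. A continuous additive map is real-linear. Thus Assumption~\ref{ass:C} says precisely that $\sysc$ is linear and stable.

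\begin{assumption}\label{ass:path}
The systems $\sysp_\tau$, $\tau\in[0,1]$, satisfy $\sysp_1=\sysp$ and the following:
\begin{enumerate}
\item[(i)] $\sysp_\tau$ is continuous in $\delta_\RI$;
\item[(ii)] $\sysp_0\fb\sysc$ with $d_2=0$ is stable;
\item[(iii)] every $\sysp_\tau\fb\sysc$ with $d_2=0$ is well-posed.
\end{enumerate}
\end{assumption}

Put $\mathcal{A}\coloneqq\bigcup_{\tau\in(0,1]}\srg(\sysp_\tau)$ and $\mathcal{B}\coloneqq\srg^\dagger(\sysc)$. The assertion of \cite[Theorem~2]{CKS26} is that Assumptions~\ref{ass:C} and~\ref{ass:path}, together with
\begin{equation}\label{eq:sep}
\inf_{z_1\in\mathcal{A},\,z_2\in\mathcal{B}}\abs{z_1-z_2}>0,
\end{equation}
make $\sysp\fb\sysc$ with $d_2=0$ stable. This fails for the integrator homotopy used in that paper.

\begin{example}[Counterexample]\label{ex:counter}
Take the transfer functions
\[
P_\tau(s)=\frac{1}{s+1-\tau},\qquad C(s)=-\frac{s}{s+1}.
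\]
Assumption~\ref{ass:C} holds with $L=1$. The elements of $\inc_e(\sysp_\tau)$ are the pairs $(\dot y+(1-\tau)y,\,y)$, where $y$ is the integral from $0$ of a signal in $\lte$. Matching pairs with the same $y$ gives $\delta_\RI(\sysp_\tau,\sysp_\nu)\leq\abs{\tau-\nu}$. Every loop is well-posed because $P_\tau$ is strictly proper. At $\tau=0$ the characteristic polynomial is $s^2+3s+1$, so that loop is stable. Hence Assumption~\ref{ass:path} holds.

For $(u,y)\in\inc(\sysp_\tau)$ we have
\[
\langle u_T,y_T\rangle=\tfrac12y(T)^2+(1-\tau)\norm{y}_T^2\geq0,
\]
so $\mathrm{Re}\,z_1\geq0$ on $\mathcal{A}$. Since $\mathrm{Re}\,C(j\omega)=-\abs{C(j\omega)}^2$, Parseval's identity gives $\langle y,\sysc y\rangle=-\norm{\sysc y}_2^2$, so $\mathrm{Re}\,z_2=-1$ on $\mathcal{B}$. The infimum in \eqref{eq:sep} is therefore at least one.

At $\tau=1$, however, the transfer function from $d_1$ to $u_2$ is
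\[
\frac{P_1(s)}{1-P_1(s)C(s)}=\frac{s+1}{s(s+2)}.
\]
The input $d_1(t)=e^{-t}$ produces $u_2(t)=(1-e^{-2t})/2$, which is not in $\lt$. The loop with $d_2=0$ is not even bounded.
\end{example}

All systems here are linear, so the example also contradicts the variants \cite[Theorems~3 and~4]{CKS26}. The first step of the argument in \cite{CKS26} is taken from \cite{CKS25}, where $\sysp$ is stable and $\mathcal{A}$ is bounded. In Example~\ref{ex:counter}, a pole of $P_1$ cancels a zero of $C$, and $\mathcal{A}$ and $\mathcal{B}$ touch at $\infty$. Condition \eqref{eq:sep} does not detect this contact.

\section{Homotopy-Based SRG Separation for Feedback Stability Analysis}\label{sec:main}
This section states the corrected theorem, followed by two variants that have the same proof.

\subsection{SRG Separation}
In a cancellation, the plant output $y$ is large although both the plant input $u$ and the controller output $\sysc y$ are small. The main result says that this is the only obstruction.

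\begin{theorem}[SRG separation]\label{thm:main}
Let Assumptions~\ref{ass:C} and~\ref{ass:path} and condition \eqref{eq:sep} hold. Then $\sysp_\tau\fb\sysc$ with $d_2=0$ is stable for every $\tau\in[0,1]$ if and only if there is $\kappa>0$ such that
\begin{equation}\label{eq:nc}
\max\{\norm{u}_2,\norm{\sysc y}_2\}\geq\kappa\norm{y}_2
\end{equation}
for all $(u,y)\in\inc(\sysp_\tau)$ and $\tau\in(0,1]$.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

The hypotheses of \cite[Theorem~2]{CKS26} pass to every initial segment of the path. That statement therefore asserts stability along the whole path, and Theorem~\ref{thm:main} establishes this in every case in which it is true. We do not claim that \eqref{eq:nc} is necessary for stability at $\tau=1$ alone.

Inequality \eqref{eq:nc} need not be checked when the SRGs are also separated at $\infty$.

\begin{corollary}\label{cor:sphere}
Under Assumptions~\ref{ass:C} and~\ref{ass:path}, the following conditions are equivalent, and each implies that $\sysp\fb\sysc$ with $d_2=0$ is stable:
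\begin{enumerate}
\item[(a)] \eqref{eq:sep} holds, and $\mathcal{A}$ or $\mathcal{B}$ is bounded;
\item[(b)] $\mathcal{A}$ and $\mathcal{B}$ have disjoint closures in $\bar{\mathbb{C}}$;
\item[(c)] the Euclidean distance between $\bigcup_{\tau\in(0,1]}\srg^\dagger(\sysp_\tau)$ and $\srg(\sysc)$ is positive.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix.
\end{proof}

Case (c) is the inverse form stated in the discussion after \cite[Theorem~2]{CKS26}, which is thus correct without change. Case (b) is in the spirit of the convention $\abs{\infty-\infty}=0$ in \cite{KTD}.

\subsection{SG Separation}
For boundedness, the controller may be nonlinear. The next result corrects \cite[Theorem~4]{CKS26}.

\begin{theorem}[SG separation]\label{thm:sg}
Let $\sysc$ be stable. Suppose that Assumption~\ref{ass:path} and \eqref{eq:sep} hold with $\delta$, ``bounded'' and $\sg$ in place of $\delta_\RI$, ``stable'' and $\srg$. Then $\sysp_\tau\fb\sysc$ with $d_2=0$ is bounded for every $\tau\in[0,1]$ if and only if there is $\kappa>0$ such that \eqref{eq:nc} holds for all $(u,y)\in\gra(\sysp_\tau)$ and $\tau\in(0,1]$.
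\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\subsection{Two-Channel SRG Separation}
The authors of \cite{CKS26} expect that Assumption~\ref{ass:C} can be weakened to stability of $\sysc$. We obtain this when nominal stability and well-posedness are assumed for both external inputs.

\begin{theorem}\label{thm:two}
Let $\sysc$ be stable. Suppose that \eqref{eq:sep} holds and that Assumption~\ref{ass:path} holds with the restriction $d_2=0$ removed. Then $\sysp_\tau\fb\sysc$ is stable for every $\tau\in[0,1]$ if and only if there is $\kappa>0$ such that
\[
\max\{\norm{u}_2,\norm{\sysc(x+y)-\sysc x}_2\}\geq\kappa\norm{y}_2
\]
for all $x\in\lt$, $(u,y)\in\inc(\sysp_\tau)$ and $\tau\in(0,1]$.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\subsection{Illustrative Example}
Keep $P_\tau$ from Example~\ref{ex:counter} and take $C(s)=-1/(s+1)$. The nominal characteristic polynomial is $s^2+2s+2$, and again $\mathrm{Re}\,C(j\omega)=-\abs{C(j\omega)}^2$. So both assumptions and \eqref{eq:sep} hold as before. Both $\mathcal{A}$ and $\mathcal{B}$ are unbounded, and Corollary~\ref{cor:sphere} does not apply. For $(u,y)\in\inc(\sysp_\tau)$ we have $y=-\sysc\dot y-\sysc y$, and $\norm{\dot y}_2\leq\norm{u}_2$ because $\langle\dot y,y\rangle\geq0$. Hence $\norm{y}_2\leq\norm{u}_2+\norm{\sysc y}_2$, and Theorem~\ref{thm:main} gives stability with $\kappa=1/2$.

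In the circuit example of \cite[Section~IV-C]{CKS26}, strict positivity makes the controller bounded below. Inequality \eqref{eq:nc} is then automatic, so the correction does not affect that example.

\section{Conclusion}\label{sec:conclusion}
Under the hypotheses of \cite[Theorem~2]{CKS26}, stability along the homotopy is equivalent to the no-cancellation inequality \eqref{eq:nc}. This inequality follows from separation on the Riemann sphere, but not from Euclidean separation alone. The one-channel incremental problem for nonlinear controllers is not settled here.

\appendix
We first introduce a stability margin and show that it is continuous along the path. We then prove Theorem~\ref{thm:main} and Corollary~\ref{cor:sphere}, and finally the two variants.

\subsection{The One-Channel Stability Margin}
Let Assumptions~\ref{ass:C} and~\ref{ass:path} hold. Put $K\coloneqq1+L$ and
\[
\sysf(u,y)\coloneqq u-\sysc y,\qquad
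R_T(w)\coloneqq\frac{\norm{\sysf w}_T}{\norm{w}_T}.
\]
The map $\sysf$ is linear and $0\leq R_T\leq K$. Define
\[
b(\tau)\coloneqq\liminf_{T\to\infty}\ \inf_{w\in\inc_e(\sysp_\tau),\ w_T\neq0}R_T(w).
\]
By well-posedness, $\sysf$ maps $\gra_e(\sysp_\tau)$ bijectively onto $\lte$, and its inverse is the causal closed-loop map $\proj_\tau\colon d_1\mapsto(u_1,u_2)$. So $\inc_e(\sysp_\tau)$ consists of the signals $w=\proj_\tau d-\proj_\tau d'$, for which $\sysf w=d-d'$. Omitting zero denominators, we obtain
\begin{equation}\label{eq:b}
b(\tau)=\liminf_{T\to\infty}\ \inf_{d,d'\in\lte}
\frac{\norm{d-d'}_T}{\norm{\proj_\tau d-\proj_\tau d'}_T}.
\end{equation}

That a gap controls the change in a stability margin is a classical idea; see \cite{QD,Vinnicombe} for linear systems and \cite{GS} for nonlinear ones. The following version needs no stability hypothesis.

\begin{lemma}\label{lem:margin}
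If $\proj_\tau$ is stable, then $b(\tau)=1/\norm{\proj_\tau}_\RI>0$, and otherwise $b(\tau)=0$. Moreover, $b$ is continuous on $[0,1]$.
\end{lemma}
\begin{proof}
If $\proj_\tau$ is stable, then \eqref{eq:trunc} and \eqref{eq:b} give $b(\tau)\geq1/\norm{\proj_\tau}_\RI$. Conversely, if $0<\beta<b(\tau)$, then $\beta\norm{\proj_\tau d-\proj_\tau d'}_T\leq\norm{d-d'}_T$ for all large $T$. Letting $T\to\infty$ and using $\proj_\tau0=0$, we see that $\proj_\tau$ is stable with $\norm{\proj_\tau}_\RI\leq1/\beta$. This proves the first claim.

For $v_T,w_T\neq0$, the triangle inequality gives
\begin{align}
&\norm{v}_T\big(R_T(v)-R_T(w)\big)\notag\\
&\quad=\big(\norm{\sysf v}_T-\norm{\sysf w}_T\big)+R_T(w)\big(\norm{w}_T-\norm{v}_T\big)\notag\\
&\quad\leq2K\norm{w-v}_T.\label{eq:ratio}
\end{align}
Let $\alpha>\delta_\RI(\sysp_\tau,\sysp_\nu)$. For all large $T$, each $w\in\inc_e(\sysp_\nu)$ with $w_T\neq0$ admits $v\in\inc_e(\sysp_\tau)$ with $\norm{w-v}_T<\alpha\norm{v}_T$, and then $R_T(v)\leq R_T(w)+2K\alpha$. Hence
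\[
b(\tau)\leq b(\nu)+2K\delta_\RI(\sysp_\tau,\sysp_\nu).
\]
The same holds with $\tau$ and $\nu$ exchanged, so $b$ is continuous by Assumption~\ref{ass:path}(i).
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:sphere}}
The planar coordinates in Step~1 are those underlying the SRG in \cite{Ryu}. Estimate \eqref{eq:plane} is a pointwise form of \cite[Lemma~5]{CKFS} that needs no chord property.

\emph{Proof of Theorem~\ref{thm:main}:} Steps~1 and~2 prove sufficiency of \eqref{eq:nc}, and Step~3 proves necessity.

\emph{Step~1:} Assume \eqref{eq:nc}, and let $r>0$ be a finite lower bound for the infimum in \eqref{eq:sep}. Put $\rho\coloneqq r\kappa^2/(1+r\kappa)$ and $c\coloneqq1+K/\rho$. Take $\tau\in(0,1]$ and $w=(u,y)\in\inc(\sysp_\tau)$, and let $h\coloneqq\sysc y$. We claim that
\begin{equation}\label{eq:soft}
\norm{w}_2\leq c\norm{u-h}_2.
\end{equation}
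This is clear if $y=0$. Otherwise $u\neq0$ as well, since $\sysp_\tau$ is single-valued. For $x\in\lt$, let $x_\perp$ be its component orthogonal to $y$, and set
\[
\zeta(x)\coloneqq\frac{\langle x,y\rangle}{\norm{y}_2^2}+j\frac{\norm{x_\perp}_2}{\norm{y}_2},
\qquad p\coloneqq\zeta(u),\quad q\coloneqq\zeta(h).
\]
Pythagoras' theorem and $\big|\norm{u_\perp}_2-\norm{h_\perp}_2\big|\leq\norm{u_\perp-h_\perp}_2$ give
\begin{equation}\label{eq:plane}
\abs{p-q}\,\norm{y}_2\leq\norm{u-h}_2.
\end{equation}
For $x\neq0$ we have $\zeta(x)=\gamma(y,x)e^{j\theta(y,x)}$. Thus $1/p\in\mathcal{A}$, and either $q=0$ or $1/q\in\mathcal{B}$. In both cases $\abs{p-q}\geq r\abs{p}\abs{q}$. By \eqref{eq:nc}, the larger of $\abs{p}$ and $\abs{q}$ is at least $\kappa$, so the smaller is at least $\kappa-\abs{p-q}$. Therefore
\[
\abs{p-q}\geq r\kappa(\kappa-\abs{p-q}),\quad\text{that is,}\quad\abs{p-q}\geq\rho.
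\]
Now \eqref{eq:plane} and $\norm{h}_2\leq L\norm{y}_2$ yield
\[
\norm{w}_2\leq\norm{u-h}_2+K\norm{y}_2\leq c\norm{u-h}_2.
\]

\emph{Step~2:} Suppose that $\tau\in(0,1]$ and $\proj_\tau$ is stable. For $d,d'\in\lt$, the signal $w=\proj_\tau d-\proj_\tau d'$ lies in $\inc(\sysp_\tau)$ and has $u-h=d-d'$. So \eqref{eq:soft} gives $\norm{\proj_\tau}_\RI\leq c$. By Lemma~\ref{lem:margin}, the continuous function $b$ thus takes no value in $(0,1/c)$ on $(0,1]$. Since $b(0)>0$ by Assumption~\ref{ass:path}(ii), the intermediate value theorem shows that $b$ never vanishes. Hence every $\proj_\tau$ is stable.

\emph{Step~3:} Conversely, let every $\proj_\tau$ be stable. By Lemma~\ref{lem:margin}, $\beta\coloneqq\min_{[0,1]}b$ is positive. For nonzero $w=(u,y)\in\inc(\sysp_\tau)$, we have $\beta\leq\lim_{T\to\infty}R_T(w)$, and so
\[
\beta\norm{y}_2\leq\beta\norm{w}_2\leq\norm{u-\sysc y}_2\leq\norm{u}_2+\norm{\sysc y}_2.
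\]
This gives \eqref{eq:nc} with $\kappa=\beta/2$. \hspace*{\fill}~\QED

\emph{Proof of Corollary~\ref{cor:sphere}:} Two subsets of $\mathbb{C}$ have disjoint closures in $\bar{\mathbb{C}}$ exactly when their distance is positive and one of them is bounded. So (a) and (b) are equivalent. The homeomorphism $z\mapsto1/z$ of $\bar{\mathbb{C}}$ carries $\mathcal{A}$ and $\mathcal{B}$ to the two sets in (c), of which $\srg(\sysc)$ is bounded. So (b) and (c) are equivalent.

It remains to derive \eqref{eq:nc} from (a). If $\abs{z}\leq M$ on $\mathcal{A}$, then $\norm{y}_2\leq M\norm{u}_2$ on $\inc(\sysp_\tau)$ for $\tau\in(0,1]$. If $\abs{z}\leq M$ on $\mathcal{B}$, then $\norm{y}_2\leq M\norm{\sysc y}_2$ for all $y\in\lt$ outside the kernel of $\sysc$. That kernel is a proper subspace of $\lt$, as $\sysc$ is causal and nonzero. Its complement is dense, so the inequality holds on all of $\lt$. In either case, take $\kappa=1/M$. \hspace*{\fill}~\QED

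\subsection{Proofs of Theorem~\ref{thm:sg} and Theorem~\ref{thm:two}}
Set $L\coloneqq\norm{\sysc}_\RI$ and $K\coloneqq1+L$. Estimate \eqref{eq:ratio} uses only that the numerator of $R_T$ vanishes at $0$ and is $K$-Lipschitz in $\norm{\cdot}_T$.

\emph{Proof of Theorem~\ref{thm:sg}:} By \eqref{eq:trunc}, $\norm{\sysf w}_T$ has these two properties for any stable $\sysc$. Apart from this, linearity served only to obtain $\sysf(\proj_\tau d-\proj_\tau d')=d-d'$, which needs no linearity when $d'=0$. Also, \eqref{eq:trunc} with $x'=0$ holds for bounded $\sysh$ with constant $\norm{\sysh}$. The proofs of Lemma~\ref{lem:margin} and Theorem~\ref{thm:main} therefore apply with $d'=0$, after replacing $\inc$, $\inc_e$, $\delta_\RI$, $\norm{\proj_\tau}_\RI$ and ``stable'' by $\gra$, $\gra_e$, $\delta$, $\norm{\proj_\tau}$ and ``bounded''. \hspace*{\fill}~\QED

\emph{Proof of Theorem~\ref{thm:two}:} Let $\proj_\tau$ now be the map $d=(d_1,d_2)\mapsto(u_1,\sysp_\tau u_1)$. It is stable exactly when the loop is, because $u_2=d_2+\sysp_\tau u_1$. Replace the numerator of $R_T$ by
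\[
f_T(w)\coloneqq\inf_{x,x'\in\lte}\norm{w-(\sysc x-\sysc x',\,x-x')}_T,
\]
which is $1$-Lipschitz and vanishes at $0$. The map $(u_1,u_2)\mapsto d$ is a bijection of $\lte\times\lte$, and
\[
(d_1,-d_2)=(u_1,\sysp_\tau u_1)-(\sysc u_2,u_2).
\]
Hence \eqref{eq:b} remains valid, and so does Lemma~\ref{lem:margin}.

For sufficiency, let the loop at $\tau\in(0,1]$ be stable, and take inputs $d,d'\in\lt$ with responses $(u_1,u_2)$ and $(u_1',u_2')$. Put $w=(u,y)\coloneqq\proj_\tau d-\proj_\tau d'$ and $h\coloneqq\sysc(u_2'+y)-\sysc u_2'$. Since $(y,h)\in\inc(\sysc)$, Step~1 applies to this $h$ and gives \eqref{eq:soft}. Moreover,
\begin{align*}
u-h&=(d_1-d_1')+\sysc u_2-\sysc(u_2'+y),\\
u_2-(u_2'+y)&=d_2-d_2',
\end{align*}
so $\norm{u-h}_2\leq K\norm{d-d'}_2$. Thus $\norm{\proj_\tau}_\RI\leq cK$, and the intermediate value argument of Step~2 applies.

For necessity, take $w=(u,y)\in\inc(\sysp_\tau)$ and $x\in\lt$, and put $h\coloneqq\sysc(x+y)-\sysc x$. Then $f_T(w)\leq\norm{u-h}_T$, so Step~3 applies with $h$ in place of $\sysc y$. \hspace*{\fill}~\QED

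\begin{thebibliography}{99}
\bibitem{Ryu} E.~K. Ryu, R.~Hannah, and W.~Yin, ``Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry,'' \emph{Math. Program.}, vol.~194, pp.~569--619, 2022.

\bibitem{CFS} T.~Chaffey, F.~Forni, and R.~Sepulchre, ``Graphical nonlinear system analysis,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~10, 2023.

\bibitem{MR} A.~Megretski and A.~Rantzer, ``System analysis via integral quadratic constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~6, pp.~819--830, 1997.

\bibitem{CKFS} T.~Chaffey, A.~Kharitenko, F.~Forni, and R.~Sepulchre, ``A homotopy theorem for incremental stability,'' arXiv:2412.01580, 2024.

\bibitem{CKS25} C.~Chen, S.~Z. Khong, and R.~Sepulchre, ``Soft and hard scaled relative graphs for nonlinear feedback stability,'' arXiv:2504.14407, 2025.

\bibitem{GS} T.~T. Georgiou and M.~C. Smith, ``Robustness analysis of nonlinear feedback systems: An input-output approach,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~9, pp.~1200--1221, 1997.

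\bibitem{RM} A.~Rantzer and A.~Megretski, ``System analysis via integral quadratic constraints: Part II,'' Tech. Rep. TFRT-7559, Lund Institute of Technology, 1997.

\bibitem{Khong} S.~Z. Khong, ``On integral quadratic constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~3, pp.~1603--1608, 2022.

\bibitem{Freeman} R.~A. Freeman, ``On the role of well-posedness in homotopy methods for the stability analysis of nonlinear feedback systems,'' in \emph{Trends in Nonlinear and Adaptive Control}, pp.~43--82, Springer, 2022.

\bibitem{CKS26} C.~Chen, S.~Z. Khong, and R.~Sepulchre, ``Scaled relative graph separation for unbounded nonlinear systems,'' arXiv:2611.29657, 2026.

\bibitem{KTD} J.~P.~J. Krebbekx, R.~T\'oth, and A.~Das, ``Analysis of non-square nonlinear MIMO systems using scaled relative graphs,'' arXiv:2507.16513, 2025.

\bibitem{QD} L.~Qiu and E.~J. Davison, ``Feedback stability under simultaneous gap metric uncertainties in plant and controller,'' \emph{Syst. Control Lett.}, vol.~18, no.~1, pp.~9--22, 1992.

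\bibitem{Vinnicombe} G.~Vinnicombe, ``Frequency domain uncertainty and the graph topology,'' \emph{IEEE Trans. Autom. Control}, vol.~38, no.~9, pp.~1371--1383, 1993.
\end{thebibliography}

\end{document}
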